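\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{A One-Projection Proof of the Risk Bound\\ for Adaptive Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bertsimas, Delarue, and Pauphilet bound the risk of truncated least squares over linear models whose coefficients adapt to the missingness pattern. We give a short, self-contained proof of their theorem. We treat the test response as one more missing value, fill it in with the model's own prediction, and read off one coordinate of an orthogonal projection. The proof needs no empirical process theory, no Taylor expansion, no matrix inverse, and no refitted model. It applies to every least squares solution and bounds the excess risk over the best model in a $p$-dimensional class by $(\sigma^2+8L^2)p/(n+1)$. Two examples show that a factor $L$ in the original statement must be read as $L^2$, and that its bias estimate cannot hold uniformly in both the dimension and the degree.
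\end{abstract}

\section{Introduction}

A linear predictor can accommodate missing features by letting its coefficients depend on which features are present. \citet{bdp} organize such predictors into a hierarchy, according to the degree of this dependence. Their Theorem 2.1 bounds the risk of truncated least squares at each level by the sum of the noise variance, eight times a bias term, and a term of order $p\log n/n$, for $p$ coefficients and $n$ observations.

Their proof controls the bias by a Taylor expansion and obtains the rest from \citet[theorem 11.3]{gkkw}, a result that rests on symmetrization and covering numbers. Earlier guarantees of the same form for prediction with missing values are due to \citet{lemorvan} and \citet{ayme}. The simplest previous route we know of is that of \citet[theorem 1]{mvz}, who build on a leave-one-out argument of \citet{fw}. They show that if $\E[Y^2\mid \bm X]\le B^2$, then the minimum-norm least squares estimator, truncated at $B$, has expected excess risk at most $8B^2p/(n+1)$ over the best linear predictor. The removal of the logarithm and of the factor eight on the bias is therefore due to them.

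This paper gives a simpler proof. From \citet{fw} and \citet{mvz}, we borrow the ideas of averaging leverage over exchangeable points and of letting truncation pay for high leverage. We combine them with a classical device: adding an observation whose response equals its prediction leaves a least squares fit unchanged. This device goes back to the treatment of missing plots by \citet{yates} and underlies the leave-one-out lemma of \citet{cw}. Our contribution is to use it to bound the distance from the prediction to the regression function directly, for every realization of the data, without involving the test response. What remains is the textbook bias--variance calculation for a fixed design.

We state the theorem in Section~\ref{sec:main} and identify the steps of earlier proofs that become unnecessary in Section~\ref{sec:compare}. The complete proof is in Appendix~\ref{app:main}.

\section{Truncated Least Squares with Missing Values}\label{sec:main}

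We fix notation in Section~\ref{ssec:setup} and recall the model classes of \citet{bdp} in Section~\ref{ssec:classes}. Section~\ref{ssec:bound} contains the risk bound and relates it to the original statement.

\subsection{Setting}\label{ssec:setup}

Let $Z=(\bm X,\bm M)$, where $\bm X\in\mathbb R^d$ is the feature vector and $\bm M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing. The distribution of $Z$ is arbitrary. An \emph{adaptive linear model} is a function
\begin{equation}\label{eq:model}
f(\bm x,\bm m)=\sum_{j=1}^d w_j(\bm m)(1-m_j)x_j .
\end{equation}
The training data $(Z_i,Y_i)$, $i=1,\dots,n$, and the test pair $(Z,Y)$ are i.i.d. Given a vector space $\F$ of measurable functions of $Z$, of finite dimension $p(\F)$, we let
\[
\hat f_n\in\operatorname*{arg\,min}_{f\in\F}\ \sum_{i=1}^n\big(Y_i-f(Z_i)\big)^2 ,
\]
with ties broken in any measurable way. Truncation at level $L$ is denoted by $T_Lu=\max\{-L,\min\{L,u\}\}$.

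\subsection{The hierarchy of model classes}\label{ssec:classes}

Let $\F_t$ consist of the models \eqref{eq:model} whose weights $w_j$ are polynomials of degree at most $t$. The \emph{static} class is $\F_0$ and the \emph{affine} class is $\F_1$. Because $m_k^2=m_k$ and $m_j(1-m_j)=0$, the space $\F_t$ is spanned by the features
\begin{equation}\label{eq:features}
x_j(1-m_j)\prod_{k\in J}m_k,\qquad j\in[d],\quad J\subseteq[d]\setminus\{j\},\quad |J|\le t .
\end{equation}
Every function on $\{0,1\}^d$ is a polynomial. Hence, for $t\ge d-1$, the space $\F_t$ is the \emph{fully adaptive} class of all models \eqref{eq:model}.

\subsection{Finite-sample risk bound}\label{ssec:bound}

We work under the assumption of \citet{bdp}, except that the noise variance need only be bounded.

\begin{assumption}\label{ass}
The response is $Y=f^\star(Z)+\varepsilon$, with $f^\star$ of the form \eqref{eq:model}. Almost surely, $|f^\star(Z)|\le L$, $\E[\varepsilon\mid Z]=0$, and $\E[\varepsilon^2\mid Z]\le\sigma^2$.
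\end{assumption}

The bias of a class is $b(\F)=\inf_{f\in\F}\E[(f(Z)-f^\star(Z))^2]$.

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, for every $n\ge1$ and every least squares estimator $\hat f_n$ over $\F$,
\begin{equation}\label{eq:main}
\E\Big[\big(Y-T_L\hat f_n(Z)\big)^2\Big]\le\sigma^2+b(\F)+(\sigma^2+8L^2)\,\frac{p(\F)}{n+1}.
\end{equation}
For the classes of the hierarchy, $b(\F)$ and $p(\F)$ obey the bounds in the last two columns of Table~\ref{tab}.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{\citet{bdp}}&\multicolumn{2}{c}{Theorem~\ref{thm}}\\
Class&$b(\F)$&$p(\F)$&$b(\F)$&$p(\F)$\\
\midrule
Static&$\mathcal O(d)$&$d$&$L^2$&$d$\\
Affine&$\mathcal O(d^2)$&$d+d^2$&$L^2$&$d^2$\\
Degree $t$&$\mathcal O\big(d^{t+1}/(t+1)^{3(t+1)}\big)$&$\mathcal O(d^{t+1})$&$L^2\,\bm 1(t\le d-2)$&$d^{t+1}$\\
Fully adaptive&$0$&$d\,2^d$&$0$&$d\,2^{d-1}$\\
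\bottomrule
\end{tabular}
\caption{Upper bounds on the bias and the dimension of each class.}\label{tab}
\end{table}

The right-hand side of \eqref{eq:main} is at most
\begin{equation}\label{eq:original}
\sigma^2+8\,b(\F)+9\max\{\sigma^2,L^2\}\,\frac{1+\log n}{n}\,p(\F),
\end{equation}
which is the bound of \citet[theorem 2.1]{bdp} with $c=9$. Our entries in Table~\ref{tab} also imply theirs. In particular, $b(\F_t)\le L^2d^{t+1}/(t+1)^{3(t+1)}$ as soon as $d\ge(t+1)^3$, and the same bound holds for all $d$ up to a factor depending only on $t$.

Two points in the original statement require care. First, it prints $\max\{\sigma^2,L\}$ where \eqref{eq:original} has $\max\{\sigma^2,L^2\}$, the factor that also appears in \citet{lemorvan}. The printed version follows from \eqref{eq:original} when $L\le\max\{1,\sigma\}$, but it is false in general. Second, its $\mathcal O(\cdot)$ bound on the bias must be read for each fixed $t$, as above. The next result shows that both readings are forced.

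\begin{proposition}\label{prop}
Fix $L>0$ and $\sigma\ge0$.
\begin{itemize}
\item[(a)] Let $d=1$, so that $b(\F_0)=0$ and $p(\F_0)=1$. For every $n\geq 1$, every estimator has risk at least $\sigma^2+L^2/(e(n+1))$ under some distribution satisfying Assumption~\ref{ass}.
\item[(b)] If $0\le t\le d-2$, then $b(\F_t)=L^2$ under some distribution satisfying Assumption~\ref{ass}.
\end{itemize}
\end{proposition}

Letting $L\to\infty$ in (a) rules out a bound that is linear in $L$ \citep[see][proposition 2, for a related lower bound]{mvz}. Taking $t=d-2\to\infty$ in (b) rules out a uniform bias bound of order $d^{t+1}/(t+1)^{3(t+1)}$, since this quantity then tends to zero. Part (b) also shows that our entry for $b(\F_t)$ is the exact worst case, so it implies every valid bias bound that depends only on $d$, $t$, and $L$. The examples are given in Appendix~\ref{app:examples} and play no role in the proof of the theorem.

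\section{Comparison with Earlier Proofs}\label{sec:compare}

The result of \citet{gkkw} used by \citet{bdp} passes from the training points to the test point by comparing empirical and population norms, uniformly over all truncated models. In our proof, the single identity \eqref{eq:identity} makes this passage. The two Taylor expansion lemmas of \citet{bdp} are replaced by the observation that $0\in\F_t$.

\citet{mvz} already avoid uniform deviations. They fit a model to all $n+1$ labeled points and compare its losses with those of the leave-one-out fits. We share with them the weight $(1-h)^2$, where $h$ is the leverage of the test point, and the symmetry argument giving $\E[h]\le p(\F)/(n+1)$. Three other parts of their proof disappear.
\begin{itemize}
\item \emph{The matrix computation.} They define leverage through the pseudo-inverse of the Gram matrix and relate the minimum-norm fits by a separate explicit computation. Our identity is read off from the definition of a nearest point. Coefficients are never introduced, so singular designs, ties, and the case $h=1$ need no attention. Such designs are routine here, since a test pattern may be absent from the training data.
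\item \emph{The auxiliary estimators.} We use neither the fit to $n+1$ labeled points nor the family of leave-one-out fits. The only estimator is $\hat f_n$, and it has been eliminated by the time we take expectations. Symmetry is applied to the covariates alone.
\item \emph{The conditional truncation step.} Truncation can increase the distance to an unbounded test response, so a comparison of losses has to be justified in conditional expectation. We measure the distance to $f^\star(Z)$, which truncation never increases.
\end{itemize}
In exchange, we compute the variance of one weighted sum of independent noise terms. This also sharpens the constant: their bound with $B^2=\sigma^2+L^2$ has the factor $8\sigma^2+8L^2$, where \eqref{eq:main} has $\sigma^2+8L^2$.

\section{Conclusion}

Imputing the test response reduces the analysis of truncated least squares to a fixed-design calculation, at an additive cost of $8L^2p(\F)/(n+1)$. The reduction uses only that $\F$ is a vector space and that $f^\star$ is bounded. A guarantee that the bias falls at the intermediate levels of the hierarchy would need further assumptions on $f^\star$ or on the missingness mechanism.

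\appendix

\section{Proof of Theorem \ref{thm}}\label{app:main}

Write $Z_0=Z$ for the test point and $\varepsilon_i=Y_i-f^\star(Z_i)$ for the training noise. For a function $f$, let $\bm f=(f(Z_0),\dots,f(Z_n))\in\mathbb R^{n+1}$. Let $\bm P$ be the orthogonal projection onto the subspace $V=\{\bm f:f\in\F\}$, and set
\[
\bm r=\bm P\bm f^\star-\bm f^\star,\qquad h=P_{00}=\sum_{i=0}^nP_{0i}^2 ,
\]
where the last equality holds because $\bm P=\bm P\bm P^\top$. Both $\bm P$ and $\bm r$ depend only on $Z_0,\dots,Z_n$.

\begin{lemma}\label{lem}
Almost surely, the error $\Delta=T_L\hat f_n(Z_0)-f^\star(Z_0)$ satisfies
\[
\Delta^2\le\Big(r_0+\sum_{i=1}^nP_{0i}\varepsilon_i\Big)^2+8L^2h .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem}]
Let $u=\hat f_n(Z_0)$. The point of $V$ nearest to $(u,Y_1,\dots,Y_n)$ is $\hat{\bm f}_n$, because it matches coordinate $0$ exactly and minimizes the squared error on the remaining coordinates. Coordinate $0$ of this projection reads $u=hu+\sum_{i=1}^nP_{0i}Y_i$. Substituting $Y_i=f^\star(Z_i)+\varepsilon_i$ gives
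\begin{equation}\label{eq:identity}
(1-h)\big(u-f^\star(Z_0)\big)=r_0+\sum_{i=1}^nP_{0i}\varepsilon_i .
\end{equation}
Since $|f^\star(Z_0)|\le L$, we have both $|\Delta|\le|u-f^\star(Z_0)|$ and $|\Delta|\le2L$. Apply these bounds, respectively, to the two terms on the right of $\Delta^2\le(1-h)^2\Delta^2+2h\Delta^2$, and use \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
The test noise is centered given $Z_0$ and the training data, so the risk is at most $\sigma^2+\E[\Delta^2]$. Given $Z_0,\dots,Z_n$, the $\varepsilon_i$ are independent and centered, so $\sum_{i=1}^nP_{0i}\varepsilon_i$ has mean zero and variance at most $\sigma^2\sum_{i=1}^nP_{0i}^2\le\sigma^2h$. By Lemma~\ref{lem},
\[
\E[\Delta^2]\le\E[r_0^2]+(\sigma^2+8L^2)\,\E[h].
\]
Permuting the i.i.d.\ points $Z_0,\dots,Z_n$ permutes the pairs $(r_i,P_{ii})$, so these pairs are identically distributed. Moreover, $\|\bm r\|$ is the distance from $\bm f^\star$ to $V$. Hence, for every $f\in\F$,
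\[
\E[h]=\frac{\E[\operatorname{tr}\bm P]}{n+1}\le\frac{p(\F)}{n+1},
\qquad
\E[r_0^2]=\frac{\E\|\bm r\|^2}{n+1}\le\frac{\E\|\bm f-\bm f^\star\|^2}{n+1}=\E\big[(f(Z)-f^\star(Z))^2\big].
\]
Taking the infimum over $f$ proves \eqref{eq:main}.

For Table~\ref{tab}, the choice $f=0$ gives $b(\F_t)\le L^2$, and the choice $f=f^\star$ gives $b(\F_t)=0$ when $t\ge d-1$. For each $j$, there are at most $2^{d-1}$ sets $J$ in \eqref{eq:features}. There are also at most $d^t$, since each equals $\{k_1,\dots,k_t\}\setminus\{j\}$ for some $(k_1,\dots,k_t)\in[d]^t$. Thus $p(\F_t)\le\min\{d^{t+1},d\,2^{d-1}\}$.
\end{proof}

\section{Proof of Proposition \ref{prop}}\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop}]
In both examples, the noise is $\mathcal N(0,\sigma^2)$ and independent of $Z$.

(a) Let $M=0$, let $X$ be Bernoulli with mean $1/(n+1)$, and let $f^\star(x,m)=sL(1-m)x$ with $s\in\{-1,1\}$. The event that the test feature equals $1$ and all training features equal $0$ has probability
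\[
\frac1{n+1}\Big(\frac n{n+1}\Big)^n\ge\frac1{e(n+1)}.
\]
On this event, the training data do not depend on $s$, so neither does the prediction $v$. The average of $(v-sL)^2$ over the two signs is $v^2+L^2\ge L^2$. The claimed bound therefore holds for at least one sign.

(b) Let $\bm X=(1,0,\dots,0)$ and $M_1=0$, and let $M_2,\dots,M_d$ be independent fair bits. Take
\[
f^\star(\bm x,\bm m)=L(-1)^{m_2+\dots+m_d}(1-m_1)x_1 .
\]
For $f\in\F_t$, the variable $f(Z)$ is a polynomial of degree at most $d-2$ in the $d-1$ bits $M_2,\dots,M_d$. Each of its monomials omits some bit, and flipping that bit changes the sign of $f^\star(Z)$. Hence $\E[f(Z)f^\star(Z)]=0$ and $\E[(f(Z)-f^\star(Z))^2]=\E[f(Z)^2]+L^2$, whose minimum is $L^2$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Ayme et~al.(2022)]{ayme}
A.~Ayme, C.~Boyer, A.~Dieuleveut, and E.~Scornet (2022).
Minimax rate of consistency for linear models with missing values. arXiv:2202.01463.

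\bibitem[Bertsimas et~al.(2024)]{bdp}
D.~Bertsimas, A.~Delarue, and J.~Pauphilet (2024).
Adaptive optimization for prediction with missing data. arXiv:2402.01543.

\bibitem[Craven and Wahba(1979)]{cw}
P.~Craven and G.~Wahba (1979).
Smoothing noisy data with spline functions. \emph{Numerische Mathematik} 31, 377--403.

\bibitem[Forster and Warmuth(2002)]{fw}
J.~Forster and M.~K. Warmuth (2002).
Relative expected instantaneous loss bounds. \emph{Journal of Computer and System Sciences} 64, 76--102.

\bibitem[Gy\"orfi et~al.(2002)]{gkkw}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk (2002).
\emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem[Le~Morvan et~al.(2020)]{lemorvan}
M.~Le~Morvan, N.~Prost, J.~Josse, E.~Scornet, and G.~Varoquaux (2020).
Linear predictor on linearly-generated data with missing values: non consistency and solutions. \emph{AISTATS}. arXiv:2002.00658.

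\bibitem[Mourtada et~al.(2021)]{mvz}
J.~Mourtada, T.~Va\v{s}kevi\v{c}ius, and N.~Zhivotovskiy (2021).
Distribution-free robust linear regression. arXiv:2102.12919.

\bibitem[Yates(1933)]{yates}
F.~Yates (1933).
The analysis of replicated experiments when the field results are incomplete. \emph{Empire Journal of Experimental Agriculture} 1, 129--142.

\end{thebibliography}

\end{document}
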